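\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{Tropical linear spaces invert Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Laplacian of a simplex, weighted by an exponentiated tropical Pl\"ucker vector, is shown to be the concentration matrix of white noise on the associated tropical linear space. Tropical lines give Brownian motion tree models. In every dimension, the variances are volumes of polytopes, their signs are governed by binomial inequalities, and the Laplacian spectrum can be read off from the vertices. This yields a version of Kalai's hypertree formula for valuated matroids.
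\end{abstract}

\maketitle

\section{Introduction}

Brownian motion along a phylogenetic tree produces a Gaussian vector at the leaves \cite{Fel}. Its covariance matrix is a sum of rank one matrices, one for each edge. Sturmfels, Uhler and Zwiernik \cite{SUZ} wrote the inverse of this matrix as the reduced Laplacian of a complete graph with edge weights $p_{ij}$. They found that the positive weights which occur are the exponentials of the points of the tropical Grassmannian of lines. So the same tree appears twice, additively in the covariance matrix and multiplicatively in its inverse.

Trees are the tropical linear spaces of dimension one. We ask what happens in higher dimension: \emph{which Gaussian has an arbitrary tropical Pl\"ucker vector as the logarithm of its Laplacian weights?}

Fix $2\le r\le n$ and $E=\{0,1,\ldots,n\}$. A vector $Y\in\bigwedge^r\RR^E$ has coordinates $Y_B$ indexed by the $r$-subsets $B\subset E$. When $B$ is written as a list, $Y_B$ is alternating in its entries. Our sample space is the space of cocycles on the simplex,
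$$
\cH\;=\;\bigl\{\,Y\in\textstyle\bigwedge^r\RR^E:\ \one\wedge Y=0\,\bigr\}\;=\;\one\wedge\bigwedge^{r-1}\RR^E .
$$
We identify $\cH$ with $\RR^N$, where $N=\binom{n}{r-1}$, by the coordinates $Y_B$ with $0\in B$. A vector $p=(p_B)$ of positive weights defines the inner product
$$
\langle Y,Y'\rangle_p\;=\;\sum_B p_B\,Y_B\,Y'_B\qquad\text{on }\cH .
$$
Its $N\times N$ matrix $K_p$ is the \emph{reduced Laplacian} of the complete $(r-1)$-dimensional complex on $E$. For $r=2$ this is the matrix in \cite{SUZ}.

We call $p$ \emph{tropical} if, for each $(r-2)$-set $S$ and all distinct $i,j,k,l\notin S$, the minimum of
\begin{equation}\label{eq:three}
p_{Sij}\,p_{Skl},\qquad p_{Sik}\,p_{Sjl},\qquad p_{Sil}\,p_{Sjk}
\end{equation}
is attained at least twice. This says that $\log p$ is a valuated matroid \cite{DW}, or a point of the Dressian. It need not be realizable over any field.

For $z\in\RR_{>0}^E$ we write $|z|=\sum_i z_i$ and $z^B=\prod_{i\in B}z_i$. If $p$ is tropical then the sets $B$ that maximize $z^B/p_B$ are the bases of a matroid $M_z$. The set
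$$
L_p\;=\;\{\,z\in\RR_{>0}^E:\ M_z\text{ has no loops}\,\}
$$
is the coordinatewise exponential of the \emph{tropical linear space} of $\log p$; see \cite[Propositions 2.2 and 2.3]{Spe}. A \emph{facet} of $L_p$ is a nonempty set $F=\{z:M_z=M_F\}$, where $M_F$ consists of the transversals of a partition $A_1|\cdots|A_r$ of $E$. The facets are the relative interiors of the maximal cells. Each facet gives a vector
$$
g_F\;=\;\one_{A_1}\wedge\cdots\wedge\one_{A_r}\;\in\;\cH .
$$
Its coordinate $g_F(B)$ is $\pm1$ if $B$ is a transversal, and $0$ otherwise. Our main result answers the question above.

\begin{theorem}\label{thm:main}
For every tropical weight vector $p$, the inverse Laplacian is
\begin{equation}\label{eq:main}
K_p^{-1}\;=\;\sum_F\theta_F\,g_Fg_F^T,\qquad\text{where}\quad
\theta_F\;=\;\frac1{p_B}\int_F e^{-|z|}\,dz_B\;>\;0 .
\end{equation}
The sum is over the facets of $L_p$. In the integral, $B$ is any transversal of $F$, and $dz_B$ is Lebesgue measure in the coordinates $(z_b)_{b\in B}$.
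\end{theorem}

\begin{example}\label{ex:run}
Let $r=3$ and $n=5$, and fix $q>1$. Set $p_B=1$ for the eight transversals of $01|23|45$, and $p_B=q$ for the other twelve triples. This is our running example. The tropical plane $L_p$ has $28$ facets, one of which is a hexagon. They form four symmetry classes:
$$
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|cccc}
F & 01|23|45 & 0|23|145 & 0|1|2345 & 0|2|1345\\ \hline
\text{number} & 1 & 12 & 3 & 12\\
\theta_F & \frac{(q-1)^2}{4(q+2)(2q+1)} & \frac{q-1}{4(q+2)(2q+1)} & \frac1{2q(q+2)} & \frac1{2(2q+1)}
\end{array}
$$
By (\ref{eq:main}), this table inverts the $10\times10$ matrix $K_p$. \hfill\qed
\end{example}

Two cases of this story were known. The first is $r=2$. Here Theorem~\ref{thm:main}, apart from the integral formula, is contained in \cite{SUZ}. Subsequent work on that model, such as \cite{BCEMR,CMR}, stays with trees. The second is the case of product weights $p_B=u^B$ on the bases of a matroid. This is the setting of the bilinear forms of Schechtman--Varchenko \cite{SV} and Brylawski--Varchenko \cite{BV}. Lam \cite[Theorems 2.2 and 2.7]{Lam} expressed the inverse of $\langle\,\cdot\,,\cdot\,\rangle_p$ in that case by Laplace transforms of cones in the Bergman fan. Our formula, extended to arbitrary support in Corollary~\ref{cor:support}, contains both cases. The new ingredient is to integrate in the multiplicative coordinates $z$, in which a tropical linear space is still polyhedral. The matrices $K_p$ also occur in work of Kummer and Vinzant \cite{KV}, where the weights are ratios of classical Pl\"ucker coordinates and $\det K_p$ is a Chow form.

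Section~\ref{sec:model} describes the statistical model behind (\ref{eq:main}). It also states Theorem~\ref{thm:semi}, which relates that model to binomial equations and inequalities in $p$. Theorem~\ref{thm:main} is derived from Stokes' theorem in Section~\ref{sec:stokes}. In Section~\ref{sec:det} we find the spectrum of the Laplacian and factor its determinant. The proof of Theorem~\ref{thm:semi} occupies Section~\ref{sec:semi}, which ends with a converse that we leave open.

\section{White noise and its variances}\label{sec:model}

Let $p$ be tropical. The matroids $M_z$ are the cells of a regular subdivision $\Delta$ of the hypersimplex, and every edge of $\Delta$ is an edge of the hypersimplex \cite[Proposition 2.2]{Spe}. We call $\Delta$ the \emph{type} of $p$. It determines the vectors $g_F$.

A tree is the union of the paths between its leaves. In higher dimension, paths are replaced by Rinc\'on's local tropical linear spaces \cite{Rin}, which we call \emph{apartments}. Fix an $r$-set $B$. For $a\notin B$ and $b\in B$ put $c_{ab}=p_{B-b+a}/p_B$. The apartment of $B$ is parametrized by the piecewise linear map $\phi_B:\RR_{\ge0}^B\to\RR_{\ge0}^E$, $t\mapsto z$, where
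\begin{equation}\label{eq:phi}
z_b=t_b\quad\text{for }b\in B,\qquad z_a=\min_{b\in B}\,c_{ab}t_b\quad\text{for }a\notin B .
\end{equation}
For a map $f:E\setminus B\to B$, let $R_f$ be the open cone of all $t\in\RR_{>0}^B$ such that, for each $a$, the minimum in (\ref{eq:phi}) is attained only at $b=f(a)$. The closures of the nonempty cones $R_f$ subdivide the orthant.

\begin{lem}\label{lem:apt}
The facets of $L_p$ that have $B$ as a transversal are the sets $\phi_B(R_f)$ with $R_f\ne\emptyset$. The blocks of such a facet are $\{b\}\cup f^{-1}(b)$ for $b\in B$.
\end{lem}

\begin{proof}
The edges of $\Delta$ are single exchanges. So $B$ maximizes $z^B/p_B$ as soon as no single exchange improves it, that is, when $z_a\le c_{ab}z_b$ for all $a,b$. In that case $B-b+a$ is a basis of $M_z$ exactly when $z_a=c_{ab}z_b$. Finally, a matroid with basis $B$ consists of the transversals of the stated partition if and only if the fundamental circuit of each $a\notin B$ is $\{a,f(a)\}$.
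\end{proof}

Thus a facet $F=A_1|\cdots|A_r$ is a relatively open polyhedral cone of dimension $r$. Fix $w\in F$. Then $F$ has linear coordinates $y_1,\ldots,y_r$ with $z_i=w_iy_s$ for $i\in A_s$. The number $w^B/p_B$ is the same for all transversals $B$, because they all lie in $M_w$. We orient $F$ by the volume form $\mu_F=(w^B/p_B)\,dy_1\wedge\cdots\wedge dy_r$. Reading $dz_C$ as a wedge product, we obtain
\begin{equation}\label{eq:key}
dz_C\big|_F\;=\;p_C\,g_F(C)\,\mu_F\qquad\text{for every $r$-set }C .
\end{equation}
Indeed, both sides vanish when $C$ meets some block twice, and otherwise both equal $g_F(C)\,w^C\,dy_1\wedge\cdots\wedge dy_r$.

In particular, $\theta_F=\int_Fe^{-|z|}\mu_F$ does not depend on $B$. It is $r!$ times the $\mu_F$-volume of the polytope $F\cap\{|z|\le1\}$. If $F$ is a simplicial cone with rays $v^1,\ldots,v^r$ then
\begin{equation}\label{eq:simplex}
\theta_F\;=\;\frac{\bigl|\det(v^s_b)_{s\le r,\,b\in B}\bigr|}{p_B\,|v^1|\cdots|v^r|}.
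\end{equation}
In general, one adds these expressions over a triangulation.

\begin{example}\label{ex:vertices}
The six vertices of the hexagon in Example~\ref{ex:run} arise from $(q,q,1,1,1,1)$ and $(q,q,q,q,1,1)$ by permuting the three pairs. The facet $0|23|145$ is spanned by these two vectors and $e_0$. Taking $B=024$ in (\ref{eq:simplex}) gives the second entry in the table. \hfill\qed
\end{example}

We now attach independent centered Gaussians $\epsilon_F$ to the facets, with arbitrary variances $\theta_F\ge0$, and we set
\begin{equation}\label{eq:noise}
Y\;=\;\sum_F\epsilon_F\,g_F .
\end{equation}
By Lemma~\ref{lem:apt}, the observed variable $Y_B$ is the integral of this noise over the oriented apartment of $B$. For $r=2$ it is the increment of Brownian motion between two leaves. The covariance matrices of the model (\ref{eq:noise}) form the cone $\cL_{\Delta,\ge}$ spanned by the matrices $G_F=g_Fg_F^T$. We write $\cL_\Delta$ for their linear span. Theorem~\ref{thm:main} says that the Gaussian with concentration matrix $K_p$ comes from white noise on $L_p$ whose intensity on $F$ is $e^{-|z|}\mu_F$.

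\begin{prop}\label{prop:simplicial}
The matrices $G_F$ are linearly independent. Hence the cone $\cL_{\Delta,\ge}$ is simplicial, and the variances $\theta_F$ are identifiable.
\end{prop}

An \emph{octahedron} is a pair $(S,\{i,j,k,l\})$ as in (\ref{eq:three}). It is \emph{unsplit} if the three products are equal, and it is \emph{split as $ij|kl$} if $p_{Sij}p_{Skl}$ exceeds the other two. These labels and the type $\Delta$ determine each other \cite[Corollary 15]{OPS}. We now fix $\Delta$ and let $p$ be any positive vector. Consider the constraints
\begin{align}
p_{Sik}\,p_{Sjl}&\;=\;p_{Sil}\,p_{Sjk} &&\text{for octahedra that are unsplit or split as }ij|kl,\label{eq:eqs}\\
p_{Sik}\,p_{Sjl}&\;\le\;p_{Sij}\,p_{Skl} &&\text{for octahedra that are split as }ij|kl.\label{eq:ineqs}
\end{align}
The positive solutions of (\ref{eq:eqs}) form the positive part $X_\Delta$ of a toric variety. In logarithmic coordinates, $X_\Delta$ is a linear space, and the vectors of type $\Delta$ form a nonempty open cone in it. A \emph{rescaling} of $p$ is a vector $u\cdot p=(u^Bp_B)$ with $u\in\RR_{>0}^E$. Rescaling preserves (\ref{eq:eqs}) and (\ref{eq:ineqs}).

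\begin{theorem}\label{thm:semi}
Fix a type $\Delta$ and a positive weight vector $p$.
\begin{enumerate}
\item[(a)] If $p\in X_\Delta$ then $K_p^{-1}\in\cL_\Delta$, and $K_p^{-1}$ lies in $\cL_{\Delta,\ge}$ if and only if (\ref{eq:ineqs}) holds.
\item[(b)] If $K_{u\cdot p}^{-1}\in\cL_\Delta$ for all $u$ then $p\in X_\Delta$. Hence $p$ satisfies (\ref{eq:eqs}) and (\ref{eq:ineqs}) if and only if $K_{u\cdot p}^{-1}\in\cL_{\Delta,\ge}$ for all $u$.
\item[(c)] If $K_p^{-1}\in\cL_\Delta$ and $p$ is sufficiently close to the all-ones vector then $p\in X_\Delta$. The toric variety is an irreducible component of the Zariski closure of $\{p:K_p^{-1}\in\cL_\Delta\}$.
\end{enumerate}
\end{theorem}

\begin{rem}
For $r=2$, both $X_\Delta$ and $\cL_\Delta$ have dimension equal to the number of edges of the tree. So (a) shows that the inverse of $\cL_\Delta$ is a toric variety, which is \cite[Theorem 1.2]{SUZ}. It also gives the inequalities of \cite[Theorem 2.6]{SUZ}. For $r\ge3$, the inverse of a matrix in $\cL_\Delta$ need not be a Laplacian. Our running example has $28$ variances but only $20$ weights.
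\end{rem}

\section{Inverse matrices from volumes}\label{sec:stokes}

This section contains the proof of Theorem~\ref{thm:main}. We represent a cocycle $Y\in\cH$ by the differential form
$$
\omega_Y\;=\;e^{-|z|}\sum_CY_C\,dz_C\qquad\text{on }\RR^E .
$$
This is a conical version of Whitney's construction of forms from simplicial cochains \cite{Whi}. The condition $\one\wedge Y=0$ says precisely that $d\omega_Y=0$.

\begin{lem}\label{lem:stokes}
For every $Y\in\cH$ and every $r$-set $B$, we have $\int_{\RR_{\ge0}^B}\phi_B^*\,\omega_Y=Y_B$.
\end{lem}

\begin{proof}
Let $\iota:\RR_{\ge0}^B\to\RR^E$ be the coordinate inclusion. Then $\int\iota^*\omega_Y=Y_B\int e^{-|t|}\,dt=Y_B$. We compare $\iota$ and $\phi_B$ by means of the homotopy
$$
H(\tau,t)\;=\;(1-\tau)\,\iota(t)+\tau\,\phi_B(t),\qquad 0\le\tau\le1 .
$$
It is continuous, and it is polynomial on each polyhedron $[0,1]\times\overline{R_f}$. Since $|H(\tau,t)|\ge|t|$, the closed form $H^*\omega_Y$ decays exponentially. Apply Stokes' theorem on each of these polyhedra and add the results. Contributions from common walls cancel. On the boundary $t_b=0$, all minima in (\ref{eq:phi}) vanish. There $H$ maps into the coordinate subspace $\RR^{B-b}$, on which $\omega_Y$ restricts to zero. Only the ends $\tau=0$ and $\tau=1$ remain, so the two integrals agree.
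\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By (\ref{eq:key}), the restriction of $\omega_Y$ to a facet $F$ equals $\langle g_F,Y\rangle_p\,e^{-|z|}\mu_F$. Therefore
$$
\int_F\omega_Y\;=\;\theta_F\,\langle g_F,Y\rangle_p .
$$
We split the integral in Lemma~\ref{lem:stokes} over the cones $R_f$. By Lemma~\ref{lem:apt}, these correspond to the facets with $g_F(B)\ne0$. By (\ref{eq:key}), the orientations of $F$ given by $dz_B$ and by $\mu_F$ differ by the sign $g_F(B)$. We conclude that
\begin{equation}\label{eq:frame}
Y_B\;=\;\sum_F\theta_F\,\langle g_F,Y\rangle_p\;g_F(B)\qquad\text{for all }Y\in\cH\text{ and all }B .
\end{equation}
In the coordinates of $\RR^N$ this reads $Y=\bigl(\sum_F\theta_F\,g_Fg_F^T\bigr)K_pY$.
\end{proof}

\begin{example}
We check (\ref{eq:frame}) in Example~\ref{ex:run} for $Y=g_{01|23|45}$ and $B=024$. The apartment of $B$ consists of the hexagon, six facets like $0|23|145$, and three facets like $0|2|1345$. The numbers $\langle g_F,Y\rangle_p\,g_F(B)$ are $8$, $4$ and $2$ respectively. The sum is
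$$
\frac{2(q-1)^2+6(q-1)+3(q+2)}{(q+2)(2q+1)}\;=\;1\;=\;Y_{024},
$$
as required. \hfill\qed
\end{example}

The same argument handles valuated matroids with arbitrary support. For a loopless matroid $M$ of rank $r$ on $E$, let $\cH_M$ be the space of all $Y\in\cH$ that vanish on the nonbases of $M$. Given weights on the bases, we define $M_z$, $L_p$ and $\theta_F$ as before, using only bases of $M$.

\begin{cor}\label{cor:support}
If $\log p$ is a valuated matroid with underlying matroid $M$, then the inverse of the inner product $\langle\,\cdot\,,\cdot\,\rangle_p$ on $\cH_M$ is $\sum_F\theta_F\,g_F\otimes g_F$.
\end{cor}

\begin{proof}
Let $B$ be a basis. In (\ref{eq:phi}), take the minimum over those $b$ for which $B-b+a$ is a basis. Lemma~\ref{lem:apt} is unchanged, and (\ref{eq:key}) holds for all bases $C$. The homotopy now maps the boundary $t_b=0$ into the coordinate subspace of the flat spanned by $B-b$. That flat contains no basis, so $\omega_Y$ restricts to zero there for $Y\in\cH_M$. This proves (\ref{eq:frame}) for bases $B$. For nonbases, both sides vanish.
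\end{proof}

For $p_B=u^B$, the facets are subdivided by the complete flags of flats $Z_1\subset\cdots\subset Z_r=E$. Each flag contributes $\prod_s(\sum_{i\in Z_s}u_i)^{-1}$ by (\ref{eq:simplex}). This is the case treated in \cite{Lam}.

We return to weights on all $r$-sets. In a tree, two increments are independent when their paths share no edge. In general, independence is tropical singularity. The criterion below is the failure of Murota's unique-max condition \cite{Mur}.

\begin{cor}
Let $p$ be tropical, and let $Y$ be Gaussian with concentration matrix $K_p$. Then $Y_B$ and $Y_C$ are independent if and only if the minimum of $\prod_a p_{B-\pi(a)+a}$ over all bijections $\pi:C\setminus B\to B\setminus C$ is attained at least twice.
\end{cor}

\begin{proof}
The covariance equals $\sum_F\theta_F\,g_F(B)g_F(C)$. If $C$ is a transversal of $\phi_B(R_f)$ then $f$ restricts to a bijection $C\setminus B\to B\setminus C$. Multiplying the inequalities that define $R_f$ shows that this bijection is the unique minimizer. So all nonzero terms have the same sign, and there are none if the minimizer is not unique.

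Suppose that $\pi$ is the unique minimizer. Strict complementarity for the assignment problem gives positive numbers $t_b$, for $b\in B\setminus C$, such that $\pi(a)$ alone minimizes $c_{ab}t_b$ for each $a\in C\setminus B$. Choose the remaining $t_b$ large, and perturb $t$ into some $R_f$. This facet contributes a nonzero term.
\end{proof}

\section{Hypertrees and the likelihood}\label{sec:det}

Up to constants, the log-likelihood of $p$ is $\log\det K_p-\sum_Bp_Bs_B$, where $s_B$ is the sample mean of $Y_B^2$. The determinant has a combinatorial meaning, due to Kalai \cite{Kal}:
$$
\det K_p\;=\;\sum_T\,|\tilde H_{r-2}(T;\mathbb Z)|^2\prod_{B\in T}p_B .
$$
Here $T$ runs over the \emph{hypertrees}, that is, the $\mathbb Q$-acyclic complexes of dimension $r-1$ on $E$ with complete $(r-2)$-skeleton. We shall factor this polynomial on $X_\Delta$.

Separating the sets $B$ that contain $0$ from the others, we write $K_p=D+\Lambda$. The matrix $D$ is diagonal, with entries $p_B$ for $B\ni0$. Also, $\Lambda=\partial\,{\rm diag}(p_B:0\notin B)\,\partial^T$, where $\partial$ is the boundary map on $r$-subsets of $\{1,\ldots,n\}$. So $D^{-1}\Lambda$ is the weighted up-Laplacian of the simplex on $\{1,\ldots,n\}$. It is diagonalizable of rank $\binom{n-1}{r-1}$.

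Each maximal cell of $\Delta$ is a connected matroid. For $p$ of type $\Delta$, that cell equals $M_v$ for a unique $v\in\RR_{>0}^E$ with $v_0=1$. These points $v$ are the \emph{vertices} of $L_p$. We have $v_i/v_j=p_{Ji}/p_{Jj}$ whenever $Ji$ and $Jj$ are bases of $M_v$. Hence the coordinates of $v$ are Laurent monomials in $p$, and this defines $v$ for all $p\in X_\Delta$. Let $\beta(M)$ denote Crapo's beta invariant of a matroid $M$.

\begin{theorem}\label{thm:det}
Let $p\in X_\Delta$. The nonzero eigenvalues of $D^{-1}\Lambda$ are the numbers $v_1+\cdots+v_n$, where each vertex $v$ is counted $\beta(M_v)$ times. Consequently,
\begin{equation}\label{eq:det}
\det K_p\;=\;\prod_{B\ni0}p_B\;\cdot\;\prod_v|v|^{\,\beta(M_v)} .
\end{equation}
\end{theorem}

For product weights there is a single vertex, and (\ref{eq:det}) is Kalai's weighted formula. Relatives of the eigenvalue statement are known for matroid complexes, by Kook, Reiner and Stanton \cite{KRS} and Denham \cite{Den}, and for $r=2$ in the theory of hierarchical Laplacians \cite{BGPW}. Our eigenvectors are analogous to the kernel vectors in \cite[Lemmas 3.2 and 3.3]{KV}.

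\begin{proof}
We use two known facts. First, $\beta$ is additive over the maximal cells of a matroid subdivision \cite{Spe}. Hence $\sum_v\beta(M_v)=\binom{n-1}{r-1}$.

Second, let $M$ be a loopless matroid of rank $r$, and let $w\in\RR^E$ have coordinate sum zero. Then the space
$$
W(M,w)\;=\;\Bigl\{\,Y\in\cH_M:\ \sum_iw_iY_{iJ}=0\ \text{ for all $(r-1)$-sets }J\,\Bigr\}
$$
has dimension at least $\beta(M)$. Indeed, $\cH_M$ is dual to the degree $r$ part of the Orlik--Solomon algebra of $M$, and $W(M,w)$ is dual to the top cohomology of multiplication by $\sum_iw_ie_i$. For generic $w$ with sum zero, that cohomology has dimension $\beta(M)$ by Yuzvinsky \cite{Yuz}. For special $w$ it can only be larger. (Realizability plays no role here. The reduced Orlik--Solomon algebra degenerates to the exterior face ring of the reduced broken circuit complex. The reduced cohomology of that complex lies in top degree and has rank $\beta(M)$ \cite{Bj}. Semicontinuity and the Euler characteristic then give the generic value.)

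The theorem asserts an identity of characteristic polynomials whose coefficients are Laurent polynomials in $p$. So it suffices to prove it on a nonempty open subset of $X_\Delta$. Rescaling by $u$, with $u_0=1$, multiplies each $v_i$ by $u_i$. We may therefore assume that $p$ has type $\Delta$ and that the numbers $\lambda_v=v_1+\cdots+v_n$ are distinct.

Fix a vertex $v$ and put $w=(-\lambda_v,v_1,\ldots,v_n)$. Let $p'$ arise from $p$ by multiplying all $p_B$ with $0\in B$ by $-\lambda_v$. Then $K_{p'}=\Lambda-\lambda_vD$. Since $p_B/v^B$ equals a constant $c$ on the bases of $M_v$, we have $p'_B=c\,w^B$ on those bases. For $Y\in W(M_v,w)$ and any $(r-1)$-set $J$, this gives
$$
\langle\one\wedge e_J,Y\rangle_{p'}\;=\;\sum_ip'_{iJ}Y_{iJ}\;=\;c\,w^J\sum_iw_iY_{iJ}\;=\;0 .
$$
The vectors $\one\wedge e_J$ span $\cH$, so $\Lambda Y=\lambda_vDY$. Thus $\lambda_v>0$ is an eigenvalue of multiplicity at least $\beta(M_v)$. These lower bounds add up to the rank of $\Lambda$, so we have found all nonzero eigenvalues. Formula (\ref{eq:det}) follows from $K_p=D(I+D^{-1}\Lambda)$ and $|v|=1+\lambda_v$.
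\end{proof}

\begin{example}
Each of the six vertices in Example~\ref{ex:vertices} has $\beta(M_v)=1$. The nonzero eigenvalues are
$$
1+4/q,\quad 3+2/q,\quad 3+2/q,\quad 2q+3,\quad 2q+3,\quad 4q+1,
$$
and $\det K_p=64\,q^3(q+2)^3(2q+1)^3$. Setting $q=1$ gives Kalai's count $6^6$. \hfill\qed
\end{example}

\section{Staying positive on the Dressian}\label{sec:semi}

It remains to prove Proposition~\ref{prop:simplicial} and Theorem~\ref{thm:semi}. We start with identifiability, which is what lets us speak of the sign of an individual variance. The argument borrows the maximal price vector from the theory of assignment markets.

\begin{proof}[Proof of Proposition~\ref{prop:simplicial}]
Fix $B$. It suffices to show that the vectors $g_F$ with $g_F(B)\ne0$ are linearly independent. Indeed, a relation $\sum_F\xi_F\,g_F\otimes g_F=0$ implies $\sum_F\xi_F\,g_F(B)\,g_F=0$, and every facet has a transversal.

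We index these vectors by the maps $f$ with $R_f\ne\emptyset$, and we put $\gamma_{ab}=\log c_{ab}$ and $x_b=\log t_b$. A small perturbation of $\gamma$ keeps all these cones nonempty, and $g_f$ depends only on $f$. So we may assume that the $\gamma_{ab}$ are linearly independent over $\mathbb Q$. For $x\in\RR^B$ we define a graph $\Gamma_x$ on $E\cup\{*\}$. Join $a\notin B$ to each $b$ that minimizes $\gamma_{ab}+x_b$, and join $b$ to $*$ if $x_b=0$. A cycle would give a linear relation among the $\gamma_{ab}$. Hence $\Gamma_x$ has at most $n+1$ edges.

Consider the nonempty polyhedron defined by $x\le0$ and
\begin{equation}\label{eq:price}
\gamma_{af(a)}+x_{f(a)}\;\le\;\gamma_{ab}+x_b\qquad\text{for all }a,b .
\end{equation}
It is closed under coordinatewise maxima, so it has a largest point $x^f$. Draw an arrow $b\to b'$ if some $a\in f^{-1}(b)$ is also adjacent to $b'$ in $\Gamma_{x^f}$. From each $b$, a directed path leads to a coordinate at which $x^f$ is zero. Otherwise we could raise all coordinates reachable from $b$. Let $I=\{b:x^f_b<0\}$. For $b\in I$, let $b\to b^+$ be the first arrow of a shortest such path, witnessed by $a_b\in f^{-1}(b)$. The edges $\{a,f(a)\}$, the edges $\{a_b,b^+\}$, and the edges $\{b,*\}$ for $b\in B\setminus I$ number $n+1$. So $\Gamma_{x^f}$ has no other edges.

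The set $C_f=(B\setminus I)\cup\{a_b:b\in I\}$ is a transversal for $f$. Suppose that it is also a transversal for $f'$. Then $f$ and $f'$ both map $\{a_b:b\in I\}$ bijectively onto $I$. Each is the unique such bijection of least total cost $\gamma$, as one sees by adding the strict inequalities at a point of its cone. Hence $f'(a_b)=b$ for all $b\in I$. It follows that $x^{f'}$ satisfies (\ref{eq:price}) for the pairs $(a_b,b^+)$, where $x^f$ has equality. Induction along the shortest paths gives $x^{f'}\le x^f$. If $x^{f'}=x^f$ then $f'=f$, because every $a$ other than the $a_b$ has only one neighbor in $\Gamma_{x^f}$.

Order the maps $f$ by the coordinate sum of $x^f$. We have shown that the matrix $\bigl(g_{f'}(C_f)\bigr)$ is triangular, with diagonal entries $\pm1$.
\end{proof}

Outside the cone (\ref{eq:ineqs}), the variances become signed volumes, and these need not be negative. For instance, the hexagon in Example~\ref{ex:run} has $\theta_F>0$ also for $q<1$. The violation is detected by the facets like $0|23|145$, in which just two blocks have more than one element. The next proof shows that such facets always suffice.

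\begin{proof}[Proof of Theorem~\ref{thm:semi}]
(a) By Theorem~\ref{thm:main}, we have $K_p^{-1}\in\cL_\Delta$ on a nonempty open subset of $X_\Delta$. By analytic continuation, this holds on all of $X_\Delta$. Proposition~\ref{prop:simplicial} now defines the coefficients $\theta_F$ as analytic functions on $X_\Delta$. A point of $X_\Delta$ that satisfies (\ref{eq:ineqs}) is a limit of points of type $\Delta$, so all its $\theta_F$ are nonnegative.

For the converse, fix $S$. The labels of the octahedra $(S,\,\cdot\,)$ are the quartets of a tree with leaf set $E\setminus S$. For $p\in X_\Delta$, the numbers $-\log p_{Sab}$ are the path lengths in this tree, for suitable real edge lengths. The inner edges have positive length when $p$ has type $\Delta$. The inequalities (\ref{eq:ineqs}) for $S$ say that they have nonnegative length.

Fix an inner edge, with split $A|A'$. Choose $i,j\in A$ and $k,l\in A'$ so that this edge is the entire inner path of the quartet $ij|kl$. Its length is $\frac12\log(y_+/y_-)$, where
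$$
y_-=p_{Sjk}/p_{Sij}\qquad\text{and}\qquad y_+=p_{Skl}/p_{Sil}.
$$
We shall find a facet $F$ such that $\theta_F\ge0$ implies $y_+\ge y_-$ on $X_\Delta$.

First let $p$ have type $\Delta$. Take $B=Sik$, and let $f$ send $A-i$ to $i$ and $A'-k$ to $k$. The ratio $c_{ai}/c_{ak}=p_{Sak}/p_{Sai}$ increases as the point where $a$ branches off the path from $i$ to $k$ moves towards $k$. So its maximum on $A-i$ is $y_-$, and its minimum on $A'-k$ is $y_+$. Hence $R_f$ is given by
$$
y_-<t_k/t_i<y_+\qquad\text{and}\qquad t_s>\max(\alpha_st_i,\,\alpha_s't_k)\quad\text{for }s\in S,
$$
where $\alpha_s=\max_{a\in A-i}c_{ai}/c_{as}$ and $\alpha'_s=\max_{a\in A'-k}c_{ak}/c_{as}$. This cone is nonempty, so $F=\phi_B(R_f)$ is a facet. On $F$ we have $|z|=\alpha t_i+\alpha't_k+\sum_{s\in S}t_s$, with $\alpha=1+\sum_{a\in A-i}c_{ai}$ and $\alpha'=1+\sum_{a\in A'-k}c_{ak}$. We integrate over the $t_s$, substitute $t_k=yt_i$, and integrate over $t_i$. The result is
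$$
p_B\,\theta_F\;=\;\int_{y_-}^{y_+}\frac{dy}{U(y)^2},\qquad\text{where}\quad U(y)=\alpha+\alpha'y+\sum_{s\in S}\max(\alpha_s,\,\alpha_s'y).
$$

This expression involves finitely many comparisons between Laurent monomials in $p$. Restrict $p$ to a nonempty open subset of $X_\Delta$, consisting of points of type $\Delta$, on which each comparison has a constant outcome. Then $\alpha_s$ and $\alpha'_s$ are fixed Laurent monomials. Let $y_1\le\cdots\le y_m$ be those breakpoints $y_h=\alpha_{s_h}/\alpha'_{s_h}$ that lie strictly between $y_-$ and $y_+$. The successive linear pieces $U_0,\ldots,U_m$ of $U$ on that interval satisfy
$$
U_h(y)-U_{h-1}(y)\;=\;\alpha'_{s_h}(y-y_h).
$$
The coefficients of each $U_h$ are sums of Laurent monomials. An antiderivative of $U_h^{-2}$ is $(y-y_-)/\bigl(U_h(y_-)U_h(y)\bigr)$. Collecting the two terms at each breakpoint, we get
\begin{equation}\label{eq:sos}
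p_B\,\theta_F\;=\;\frac{y_+-y_-}{U_m(y_-)\,U_m(y_+)}\;-\;\sum_{h=1}^m\frac{\alpha'_{s_h}\,(y_h-y_-)^2}{U_h(y_h)\,U_h(y_-)\,U_{h-1}(y_-)} .
\end{equation}
All denominators are positive for every positive $p$. So both sides are analytic on $X_\Delta$, and (\ref{eq:sos}) holds throughout $X_\Delta$. The subtracted terms are nonnegative. Therefore $\theta_F\ge0$ forces $y_+\ge y_-$.

\smallskip
(b) Fix one of the equations (\ref{eq:eqs}). No facet has both $Sij$ and $Skl$ as transversals. Indeed, suppose that $i,k$ share a block and $j,l$ share a block. Then $Sil$ and $Sjk$ are transversals, while $Sik$ and $Sjl$ are not. This gives $p_{Sil}p_{Sjk}<p_{Sik}p_{Sjl}$ for weights of type $\Delta$, contrary to (\ref{eq:eqs}). The other pairing is symmetric. Hence
\begin{equation}\label{eq:cov}
K_p^{-1}\in\cL_\Delta\quad\text{implies}\quad{\rm cov}(Y_{Sij},Y_{Skl})=0 .
\end{equation}

Suppose that this covariance vanishes for all rescalings of $p$, and put $Q=\{i,j,k,l\}$. First let $u_a\to0$ for all $a\notin S\cup Q$. Restriction maps $\cH$ onto the space of cocycles on $S\cup Q$, and all weights of sets $B\not\subset S\cup Q$ tend to zero. So the marginal distribution converges to the Gaussian for the ground set $S\cup Q$. We may thus assume $E=S\cup Q$.

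Next set $u_s=\tau$ on $S$ and $u_a=1$ on $Q$, divide all weights by $\tau^{r-2}$, and let $\tau\to0$. The weights of the sets $B\supset S$ stay fixed, and all others tend to infinity. The limiting Gaussian lives on the subspace where $Y_B=0$ for $B\not\supset S$. This subspace consists of the vectors $e_S\wedge Y'$ with $Y'\in\bigwedge^2\RR^Q$ and $\one_Q\wedge Y'=0$. So the limit is the Gaussian for $r=2$ on $Q$, with weights $p_{Sab}$. Inverting its $3\times3$ Laplacian $K'$ gives
$$
0\;=\;{\rm cov}(Y'_{ij},Y'_{kl})\;=\;(p_{Sik}\,p_{Sjl}-p_{Sil}\,p_{Sjk})/\det K' .
$$
This is the desired equation. The second assertion in (b) now follows from (a).

\smallskip
(c) At the all-ones vector, the covariance matrix of $(Y_B)$ is the orthogonal projection $\Pi$ onto $\cH$. This is $1/(n+1)$ times the product of the map $X\mapsto\one\wedge X$ with its adjoint. For lists $Ja$ and $Jb$ that differ only in their last entry, we have $\Pi_{Ja,Jb}=1/(n+1)$. Also, $\Pi_{B,C}=0$ when $|B\setminus C|\ge2$. The derivative of the covariance matrix in a direction $h=(h_B)$ is $-\Pi\,{\rm diag}(h)\,\Pi$. Only four sets are adjacent to both $Sij$ and $Skl$, and the corresponding entry is
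$$
(h_{Sik}+h_{Sjl}-h_{Sil}-h_{Sjk})/(n+1)^2 .
$$
Thus the covariances in (\ref{eq:cov}) vanish on the manifold $X_\Delta$, and their differentials at the all-ones vector cut out its tangent space. By the implicit function theorem, their common zeros near that point are exactly the points of the toric variety, over $\RR$ and over $\mathbb C$. Both assertions follow.
\end{proof}

Parts (b) and (c) fall short of a full converse. For $r=2$, a single positive vector $p$ with $K_p^{-1}\in\cL_\Delta$ must satisfy (\ref{eq:eqs}), by a dimension count. That count is not available for $r\ge3$, and we do not know whether the conclusion holds in general, even when $K_p^{-1}\in\cL_{\Delta,\ge}$. An affirmative answer would identify the Dressian with the set of all positively weighted Laplacians that arise from white noise on a tropical linear space.

\end{document}
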